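# Sticky Rules Are Finitely Controllable for Path Queries without Recursive Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostropolski-Nalewaja and Rudolph showed that entailment of regular path queries (RPQs) under sticky existential rules is decidable when infinite models are admitted. We prove the stronger property of finite controllability: a two-way RPQ that is not entailed already fails in a finite model of the given database and ruleset. The result extends to unions of conjunctive two-way RPQs, even with ordinary atoms of any arity, provided that no atom with an infinite language lies on a cycle of quantified variables. For fixed rules and query, the countermodel has polynomial size in the database. As a condition on query shapes, the proviso is exact. We also show that allowing edge tests inside regular expressions destroys both finite controllability and decidability.

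## 1 Introduction

*Existential rules* express background knowledge about incomplete data. A query is *entailed* if it holds in every model of the data and the rules. Since databases are finite, one often wants to consider only finite models. A ruleset is *finitely controllable* for a query language if this makes no difference. For the queries studied here, finite controllability implies that both kinds of entailment are decidable.

For conjunctive queries (CQs), finite controllability holds for inclusion dependencies [11], guarded rules [2] and, by a theorem of Gogacz and Marcinkowski [7], the *sticky* rules of Calì, Gottlob and Pieris [3]. It does not follow from decidability, as it fails for bounded-treewidth rulesets [10].

Less is known about *navigational queries*. Figueira, Figueira and Pin Baque [5] classified the finitely controllable shapes of conjunctive two-way RPQs (C2RPQs) for guarded rules and related formalisms. These have tree-like universal models, which sticky rules in general lack. The main positive theorem of Ostropolski-Nalewaja and Rudolph [9] states that entailment of a single (two-way) RPQ under sticky rules is decidable; see [1] for a recent account of the area. Their argument passes to a different ruleset, whose finite models need not satisfy the original rules. It therefore says nothing about entailment over finite models.

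Our results are the following.

- Sticky rulesets are finitely controllable for all unions of C2RPQs in which no atom with an infinite language lies on a cycle of quantified variables. Ordinary atoms of any arity are allowed. This strengthens the decidability theorem of [9] and contains the theorem of [7].
- For every other shape of C2RPQs, finite controllability fails, already for one fixed sticky ruleset.
- For RPQs with edge tests, which can branch unboundedly often, entailment under a fixed sticky ruleset is undecidable and not finitely controllable.

The first item is the main contribution. Its proof borrows several ideas. Finite models made of truncated Skolem terms go back to [11, 2], and the use of ancestor information and colours to [6, 7]. Recording automaton states in elements resembles the regular types of [9]. Separating values by a few bit positions is the device of Cole and Vishkin [4]. The new ingredient is a way of using such bit positions to recover the information lost by truncation, so that paths of unbounded length can be handled.

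## 2 Preliminaries

**Instances and rules.** An *instance* is a set of atoms, and a *database* is a finite instance over constants. A *rule* has the form $\alpha(\bar x,\bar y)\to\exists\bar z\,\beta(\bar y,\bar z)$. As in [9], the body $\alpha$ is a conjunction of atoms, the head $\beta$ is a single atom, and no constants occur. The tuple $\bar y$ is the *frontier*. A *join variable* is one that occurs more than once in the body. A *ruleset* is a finite set of rules.

**Queries.** A *path atom* $A(s,t)$ consists of two variables or constants and a regular expression $A$ over binary predicates and their inverses. It asserts that some walk from $s$ to $t$ spells a word of $A$. It is *recursive* if the language of $A$ is infinite.

A *query* is a finite disjunction of existentially closed conjunctions of path atoms and ordinary atoms. Variables range over the active domain, and the constants of a query are assumed to occur in the database. Answer variables are handled by substituting constants for them.

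**Definition 1.** The *incidence graph* of a conjunction is the undirected multigraph on its atoms and variables that has one edge for each occurrence of a variable in an atom. A query is *bridged* if, in each disjunct, no recursive atom lies on a cycle of this graph.

All unions of CQs are bridged. So are all two-way RPQs in the sense of [9], where $\exists x\,A(x,x)$ is excluded.

A ruleset $\mathcal R$ is *finitely controllable* for $Q$ if, for every database $\mathcal D$ with $\mathcal D,\mathcal R\not\models Q$, some finite model of $\mathcal D,\mathcal R$ falsifies $Q$.

### 2.1 Sticky Rulesets

**Definition 2** ([3], in the formulation of [7, 9]). A ruleset is *sticky* if some predicate positions can be *marked* so that the following holds in every rule. Each join variable, and each variable at a marked body position, occurs at a marked position of the head.

### 2.2 A Normal Form and the Chase

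Using fresh predicates, replace each rule $\alpha\to\exists z_1\dots z_l\,\beta$ with $l\ge1$ and frontier $\bar y$ by
$$\alpha\to\exists z_1P_1(\bar y,z_1),\qquad P_i(\bar y,z_1,\dots,z_i)\to\exists z_{i+1}P_{i+1}(\bar y,z_1,\dots,z_{i+1})\ \ (i<l),\qquad P_l(\bar y,\bar z)\to\beta .$$
In each $P_i$, mark exactly the positions of those frontier variables that occur at a marked position of $\beta$. The result is sticky. Models of the old rules expand to models of the new ones, and models of the new rules satisfy the old ones.

We may thus assume that every rule with an existential variable has a head $\exists z\,P_f(\bar y,z)$. The predicate $P_f$ occurs in no other head and not in the database, and its last position is unmarked. We call $f$ the rule's *symbol* and give it arity $|\bar y|$. Its $i$-th argument is *marked* if position $i$ of $P_f$ is marked. Database constants count as nullary symbols.

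The *Skolem chase* $\mathcal C$ is the closure of $\mathcal D$ under the rules, with the term $f(\bar t)$ as witness for $\exists z\,P_f(\bar t,z)$. It is a model that maps homomorphically into every model, so it satisfies exactly the entailed queries. For $t=f(t_1,\dots,t_l)$, write $\mathrm{sym}(t)=f$ and $t.i=t_i$. For a rule symbol $f$, this term occurs in $\mathcal C$ if and only if $P_f(\bar t,t)\in\mathcal C$.

## 3 Failure of Finite Controllability on Recursive Cycles

A *shape* is a finite directed multigraph whose vertices are variables or constants and whose edges are declared finite or recursive. A C2RPQ of this shape has one path atom per edge, with a finite or an infinite language accordingly. Whether it is bridged depends only on the shape.

**Theorem 3.** *There is a sticky ruleset which, for every shape that is not bridged, fails to be finitely controllable for some C2RPQ of that shape.*

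*Proof.* We adapt the usual infinite-path example. Take the rules
$$E(x,y)\to\exists z\,E(y,z),\quad E(x,y)\to E'(y,x),\quad E(x,y)\to V(x),\quad V(x)\wedge V(y)\to U(x,y),$$
which have no join variables. The database contains $E(a,b)$, and $V(c)$ for each constant $c$ of the shape.

Choose a cycle of variables through a recursive edge, and orient it. Label its forward edges by $E$, its backward edges by $E'$, and all other edges by $U$. On recursive edges, use $E^+$, $E'^+$ and $U^+$ instead.

A match yields a nonempty closed $E$-walk, and the chase has none. Every finite model has arbitrarily long closed $E$-walks. Map the cycle onto one of them, letting a recursive edge absorb the excess length, and map all other variables to $a$. This is a match. ∎

## 4 Finite Countermodels over Sticky Rulesets

We now prove the converse.

**Theorem 4.** *Let $\mathcal R$ be a sticky ruleset and $Q$ a bridged query. If $\mathcal D,\mathcal R\not\models Q$, then some finite model of $\mathcal D,\mathcal R$ falsifies $Q$. For fixed $\mathcal R$ and $Q$, its size is polynomial in that of $\mathcal D$.*

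**Corollary 5.** *Sticky rulesets are finitely controllable for all C2RPQs of a given shape if and only if the shape is bridged. For sticky rulesets and bridged queries, in particular two-way RPQs, finite and unrestricted entailment coincide and are decidable.*

To decide entailment, search in parallel for a match in the chase and for a finite countermodel. ***For the rest of this section, fix $\mathcal D$, a sticky $\mathcal R$ in normal form, and a bridged $Q$.***

### 4.1 Overview of the Proof

Sticky rules can compare the arguments of a Skolem term:
$$A(x)\wedge A(y)\to\exists z\,P(x,y,z),\qquad P(y,u,z)\wedge P(v,y,z)\to E(z,y).$$
Collapsing an infinite chase makes additional comparisons succeed, and a path may use unboundedly many of them.

The elements of our model are labelled terms, truncated at a fixed depth. We turn a match in this model into a match in the chase by eliminating its elements one at a time, as in query rewriting. Each elimination lowers the depth up to which we know two terms to agree. The labels are designed to restore this depth.

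**Remark.** The reduction in the arXiv version of [9] identifies the join variables of every rule that still has several after rewriting and taking cores. For the rules above and the database $\{A(c)\}$, this loses the only $E$-atom, so that step appears to need repair. We do not use it.

### 4.2 Types and Diagrams

**Preparing the query.** Replace each occurrence of a constant $c$ by a fresh variable with an atom $\mathit{Is}_c$ on it, and add $\mathit{Is}_c(c)$ to $\mathcal D$. Expand the non-recursive path atoms into unions of CQs, identifying the endpoints for the empty word. The query stays bridged.

In each disjunct, the recursive atoms now form a forest on the components connected by ordinary atoms. Root this forest, reversing path atoms where needed. Each disjunct becomes a *block*
$$\exists\bar x\,\big(\psi\wedge F_{j_1}(x_1)\wedge\dots\wedge F_{j_l}(x_l)\big),\qquad\text{where } F_j(x)=\exists y\,\big(A_j(x,y)\wedge G_j(y)\big).$$
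Here $\psi$ is a conjunction of ordinary atoms, and each $G_j$ is again a block, with one free variable. The $x_i$ are arbitrary variables of the block. Number the recursive atoms $1,\dots,n$ so that those inside $G_j$ have numbers below $j$.

Fix disjoint $\varepsilon$-free automata for the $A_j$, each with one initial state. The states of the $j$-th automaton have *level* $j$. For such a state $q$, let $F_q(x)$ say that some walk from $x$ is accepted from $q$ and ends in an element satisfying $G_j$.

**Types.** A *type* is a state $q$, a *negative* type $\neg q$, or the *blank* type. Its meaning $[\![\cdot]\!]$ is, respectively, the set of terms satisfying $F_q$ in $\mathcal C$, the set of the other terms of $\mathcal C$, or the set of all terms of $\mathcal C$.

Let $r\ge1$ bound all arities, and let $v_Q$ be the number of variables of $Q$. Put
$$w_j=1+r\,v_Q+\sum_{i<j}(w_i+1)\quad(1\le j\le n+1),\qquad w=w_{n+1}.$$
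States of level $j$ have *weight* $w_j+1$. All other types have weight $1$.

**Diagrams.** A *diagram* consists of:

- finitely many nodes, each with a symbol;
- edges $u\xrightarrow{i}v$, where $i$ is an argument of the symbol of $u$;
- finitely many *tokens*, each having a type and sitting on a node.

Its weight is the total weight of its tokens. A node is *occupied* if it carries a token. It is *closed* if it has an outgoing $i$-edge for each marked argument $i$ of its symbol.

A *solution* is a symbol-preserving map $\theta$ from the nodes to the terms of $\mathcal C$ such that $\theta(u).i=\theta(v)$ for each edge $u\xrightarrow{i}v$, and $\theta(u)\in[\![\tau]\!]$ for each token of type $\tau$ on $u$.

**Definition 6.** A *step for $\tau$* is a tuple $(\tau,f,I,g,\tau')$. Here $\tau,\tau'$ are two states of the same level or the negations of two such states, $f$ and $g$ are symbols, and $I$ is a nonempty set of arguments of $f$. We require that $t\in[\![\tau]\!]$ for all terms $t,s$ of $\mathcal C$ with symbols $f,g$ such that $s\in[\![\tau']\!]$ and $t.i=s$ for all $i\in I$.

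A *$q$-certificate*, for $q$ of level $j$, is a diagram of weight at most $w_j$ with a distinguished root, such that:

- the root has no incoming edge and reaches all nodes;
- all nodes are closed and occupied, and all tokens are blank or states of level below $j$;
- every solution maps the root into $[\![q]\!]$.

We never need to compute steps or certificates.

**Parameters.** Put $c_0=w$ and, for $1\le k\le w$,
$$a_k=1+kc_{k-1},\qquad d_k=2a_k+k^2+k,\qquad c_k=2d_k+2 .$$
Let $h_j=3c_w(n+1-j)$ for $0\le j\le n$. Finally, let $H=h_0$ and $N=H+1$. None of these numbers depends on $\mathcal D$.

### 4.3 The Model $\mathcal M$

**Elements.** An *address* is a word over $\{1,\dots,r\}$. Consider complete $r$-ary trees of depth $N$ whose nodes carry *labels*, which are strings of $b$ bits specified below. Let $*$ be the tree that carries a dummy label everywhere.

For a symbol $f$ of arity $l$, let $\hat f(m_1,\dots,m_l)$ be the tree whose immediate subtrees are $m_1,\dots,m_l,*,\dots,*$, truncated to depth $N-1$. Its root label will be a function of $f$ and of these subtrees, and it will record $f$. We identify each constant $c$ with $\hat c$.

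Let $\mathcal M$ be the closure of $\mathcal D$ under the rules, with $\hat f(\bar m)$ as witness for $\exists z\,P_f(\bar m,z)$. This is a finite model of $\mathcal D,\mathcal R$. Let $M$ be its active domain.

The *rank* of $m\in M$ is the stage at which it first appears. For a non-constant $m$, fix an atom $P_f(m_1,\dots,m_l,m)$ of that stage and put $m.i=m_i$ for $i\le l$. These elements have smaller rank. In all remaining cases, including $m=*$, put $m.i=*$. This defines $m.\gamma$ for all addresses $\gamma$.

Write $\ell(m)$ for the root label of $m$. For $|\gamma|\le N$, the tree $m$ carries $\ell(m.\gamma)$ at address $\gamma$. For $p\le N$, define
$$m\approx_p m'\iff \ell(m.\gamma)=\ell(m'.\gamma)\text{ for all }|\gamma|\le p .$$
For a set $K$ of bit positions, $\approx_p^K$ is defined in the same way but compares only the bits in $K$. By construction,
$$P_f(m_1,\dots,m_l,m)\in\mathcal M\quad\text{implies}\quad m.i\approx_H m_i\text{ for all }i\le l. \tag{1}$$

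**Placements.** The label of $m$ will record a set $\lambda(m)$ of types. A *placement* of a diagram is a symbol-preserving map $e$ from its nodes to $M$ such that $\lambda(e(u))$ contains the types of all tokens on $u$. We call $e(u)$ the *value* of $u$.

The *errors* of $e$ are the pairs $(e(u).i,\,e(v))$ for the edges $u\xrightarrow{i}v$. The placement is *$p$-precise* if all errors lie in $\approx_p$. In that case, a path from $u$ to $v$ whose edges spell an address $\gamma$ with $|\gamma|\le p$ gives
$$e(u).\gamma\approx_{p-|\gamma|}e(v). \tag{2}$$

A step $(\tau,f,I,g,\tau')$ *applies* at $m$ if $m$ has symbol $f$, and the elements $m.i$ with $i\in I$ are pairwise $\approx_H$-related, have symbol $g$, and satisfy $\tau'\in\lambda(m.i)$.

A $q$-certificate, for $q$ of level $j$, *matches* at $m$ if it has an $h_j$-precise placement of the form $v\mapsto m.\gamma_v$, where $|\gamma_v|<w$ and $\gamma_v$ is empty exactly for the root.

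**Labels.** Call the labels $\ell(m.\gamma)$ with $1\le|\gamma|\le N$ the labels *below* $m$. The label of $m$ injectively encodes the following data.

1. The symbol of $m$.
2. A colour: the least positive integer that is not the colour of a label below $m$.
3. The set $\mathrm{cert}(m)$ of states $q$ such that some $q$-certificate matches at $m$.
4. The set $\lambda(m)$. It contains the blank type, and:
   - $\neg q\in\lambda(m)$ iff $q\notin\mathrm{cert}(m)$ or a step for $\neg q$ applies at $m$;
   - $q\in\lambda(m)$ iff $\neg q\notin\lambda(m)$, or a step for $q$ applies at $m$, or $q$ is *universal* for the symbol of $m$, meaning that all terms of $\mathcal C$ with this symbol lie in $[\![q]\!]$.
5. The set $K(m)$ that contains, for any two distinct labels below $m$, the first bit position where they differ.
6. The set $K^*(m)=\bigcup_{|\gamma|\le N}K(m.\gamma)$ and, for each $\gamma$ with $1\le|\gamma|\le N$, the bits of $\ell(m.\gamma)$ at the positions in $K^*(m)$.

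The dummy label has a symbol of its own, colour $0$ and empty sets. Items 3 and 4 are evaluated by increasing level. Apart from lower-level types of $m$, all conditions inspect only the symbol and the labels below $m$, because $w+h_j\le N$ for $j\ge1$. Hence $\hat f$ is well defined, provided that $b$ bits suffice.

To choose $b$, let $\sigma$ be the number of addresses of length at most $N$, and let $\nu$ be the number of symbols, including the dummy. We have $|K(m)|\le\sigma^2$ and $|K^*(m)|\le\sigma^3$, and item 6 copies at most $\sigma^4$ bits. So there are at most $\kappa\nu(b+1)^{\sigma^2+\sigma^3}$ data tuples, where $\kappa$ is independent of $\mathcal D$ and $b$. This is at most $2^b$ for $b=2\lceil\log_2\nu\rceil+b_0$, with a large enough $b_0$ independent of $\mathcal D$. Thus $|M|\le2^{b\sigma}$ is polynomial in the size of $\mathcal D$.

**Observation 7.** *Let $m,m',t\in M$.*

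(a) *A diagram with a $p$-precise placement has no directed cycle of length at most $p$.*

(b) *If $\ell(m)=\ell(m')$, and $\ell(m.\gamma)=\ell(t)$ for some $|\gamma|\le N$, then $m\approx_N^{K(t)}m'$.*

(c) *If $t.\gamma\approx_p^{K(t)}t.\delta$ and $1\le|\gamma|,|\delta|\le N-p$, then $t.\gamma\approx_p t.\delta$.*

*Proof.* Part (a) follows from (2) and item 2, part (b) from item 6, and part (c) from item 5. ∎

Theorem 4 rests on the next two lemmas, which are proved in Sections 4.6 and 4.7.

**Lemma 8.** *Consider a diagram of weight at most $w$, without negative tokens, whose nodes are all closed and occupied. If it has an $H$-precise placement, then it has a solution.*

**Lemma 9.** *If $\mathcal M\models F_q(m)$, then $q\in\lambda(m)$.*

### 4.4 From $\mathcal M$ Back to the Chase

For $X\subseteq M$, let $\Delta_X$ be the token-free diagram with node set $X$ and an edge $m\xrightarrow{i}m'$ whenever $m.i\approx_H m'$. The identity is an $H$-precise placement of it. Stickiness enters the proof only through the following lemma.

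**Lemma 10.** *Let $\alpha=P(\bar m)\in\mathcal M$.*

(a) *If $m$ occurs in $\alpha$ and $i$ is a marked argument of its symbol, then $m.i\approx_H m'$ for some $m'$ at a marked position of $\alpha$.*

(b) *Let $J$ be a set of positions of $P$ that includes the marked ones, and let $m_j\in X$ for all $j\in J$. For each solution $\theta$ of $\Delta_X$, there is an atom $P(\bar t)\in\mathcal C$ with $t_j=\theta(m_j)$ for all $j\in J$.*

*Proof.* Both parts are proved by induction on the derivation of $\alpha$. Both are clear for database atoms.

(a) If $m$ is at the existential position, use (1). Otherwise $m$ occurs in a premise. By induction, that premise has a suitable $m'$ at a marked position. Stickiness carries $m'$ to a marked position of $\alpha$.

(b) Suppose first that $\alpha=P_f(m_1,\dots,m_l,m)$ and that the last position is in $J$. Write $\theta(m)=f(\bar t)$. By (1), $t_i=\theta(m_i)$ for all other $i\in J$. So $P_f(\bar t,\theta(m))$ is the required atom.

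Otherwise, the variables at the head positions in $J$ form a set $V$ of body variables. By stickiness, $V$ contains all join variables and all variables at marked body positions. Apply the induction hypothesis to each premise, with the positions that hold variables of $V$. The resulting atoms of $\mathcal C$ agree on $V$, and every other body variable occurs only once. Hence they form a match of the body, and the rule produces the required atom. ∎

**Corollary 11.** *Let $G$ be $G_j$ or, for $j=n+1$, a disjunct of $Q$. Assume Lemma 9 for all levels below $j$, and let $\mu$ be a match of $G$ in $\mathcal M$. Then there is a diagram of weight below $w_j$, obtained by adding tokens to some $\Delta_X$, such that:*

- *all nodes are closed and occupied, and all tokens are blank or states of level below $j$;*
- *the identity is a placement, and $\theta\circ\mu$ is a match of $G$ in $\mathcal C$ for each solution $\theta$.*

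*Proof.* For each value of $\mu$, choose an atom containing it. Let $X$ consist of the elements of these atoms. Put a blank token on each node. For each conjunct $F_i(x)$ of $G$, put the initial state of level $i$ on $\mu(x)$. Now apply Lemma 10. ∎

*Proof of Theorem 4.* If $\mathcal M\models Q$, then Lemma 9, Corollary 11 and Lemma 8 give $\mathcal C\models Q$. The size bound was shown in Section 4.3. ∎

### 4.5 Deleting a Node

We only ever identify nodes whose values have equal labels. The merged node inherits all edges and tokens, and it takes the value of any one of the merged nodes.

Let $e$ be a $0$-precise placement of a diagram, let $x$ be a closed node without incoming edges, and let $m=e(x)$. Suppose that for each non-blank token on $x$, of type $\tau$, some step $(\tau,f,I,g,\tau')$ applies at $m$. We *delete* $x$ as follows.

1. For each such token, create a node $y$ with symbol $g$, a token $\tau'$, and edges $x\xrightarrow{i}y$ for $i\in I$. Place $y$ at one of the $m.i$ with $i\in I$.
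2. Let $J$ be the set of those $i$ for which $x$ now has an outgoing $i$-edge, and let $X=\{m.i: i\in J\}$. Add a disjoint copy of $\Delta_X$. For each edge $x\xrightarrow{i}v$, identify $v$ with the node $m.i$ of the copy.
3. Remove $x$ together with its edges and tokens.

The values of identified nodes are related by the equivalence generated by $\approx_H$ and the errors of $e$.

**Lemma 12.** *All nodes of this $\Delta_X$ are closed. Every solution of the new diagram extends to a solution of the old one.*

*Proof.* If $m$ is a constant, then $x$ has no edges and only blank tokens, and we map it to that constant. Otherwise consider the atom $P_f(m.1,\dots,m.l,m)$. As $x$ is closed, $J$ includes all marked positions of this atom. So Lemma 10(a) gives the first claim.

A solution of the new diagram induces a solution $\theta$ of $\Delta_X$. By Lemma 10(b), $\mathcal C$ has a term $t$ with symbol $f$ and $t.i=\theta(m.i)$ for all $i\in J$. Mapping $x$ to $t$ satisfies its edges. By the definition of steps, it also satisfies its tokens. ∎

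### 4.6 Restoring Precision

Fix $j\in\{1,\dots,n+1\}$ and put $h=h_{j-1}$. Note that $h\ge3c_w$.

**Configurations.** A *configuration* is a diagram with a placement and a set of *pinned* nodes, such that:

- every unpinned node is occupied, and every occupied node is closed;
- every token is blank, a state of level below $j$, or the negation of a state of level $j$.

A node is *frozen* if it is pinned or reachable from a pinned node, and *active* otherwise. The *active weight* is the weight of the tokens on active nodes.

A configuration is *stopped* if some token $\neg q$ sits on a node $v$ with $q\notin\mathrm{cert}(e(v))$. It is *final* if it is stopped or has no active node.

For a configuration $C$ and $0\le s\le h$, let $E_s(C)$ be the least equivalence that contains $\approx_{h-s}$ and all pairs $(m.\gamma,m'.\gamma)$, where $(m,m')$ is an error of $C$ and $|\gamma|\le s$. These relations grow with $s$. Checking the generators gives the following facts.

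- **(E1)** If $(m,m')\in E_s(C)$, then $(m.\gamma,m'.\gamma)\in E_{s+|\gamma|}(C)$. Hence, if the errors of $C'$ lie in $E_s(C)$, then $E_{s'}(C')\subseteq E_{s+s'}(C)$.
- **(E2)** If the errors of $C$ lie in $\approx_p^K$ and $s\le p\le h$, then $E_s(C)\subseteq{\approx^K_{p-s}}$. The same holds without $K$.

**Definition 13.** Let $C,C'$ be configurations with placements $e,e'$. Then $C'$ *refines* $C$ if the following hold.

- Neither its weight nor its number of negative tokens exceeds that of $C$.
- There is a map $\pi$ from the pinned nodes of $C$ onto those of $C'$ that sends occupied nodes to occupied nodes.
- For each solution $\theta'$ of $C'$, some solution $\theta$ of $C$ has $\theta(z)=\theta'(\pi z)$ for all pinned $z$.

The pairs $(e(z),e'(\pi z))$ are the *shifts*. A refinement is an *$s$-reduct* if its errors and shifts lie in $E_s(C)$ and it satisfies:

- **(S)** If $C'$ is not stopped and has the same weight as $C$, then for each occupied $u$ in $C$ there are an occupied $u'$ in $C'$ and an address $|\gamma|\le s$ with $(e(u).\gamma,\,e'(u'))\in E_s(C)$.

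By (E1), an $s'$-reduct of a non-stopped $s$-reduct is an $(s+s')$-reduct.

The next lemma is the core of the proof. Its bound on the loss of precision does not depend on the number of deletions.

**Lemma 14.** *For $k\le w$, every $2c_k$-precise configuration of active weight at most $k$ has a final $c_k$-reduct.*

*Proof of Lemma 8.* Apply Lemma 14 with $j=n+1$ and no pinned nodes. The reduct is not stopped and has no frozen nodes, so it is empty. The empty map is a solution of it. ∎

The proof of Lemma 14 uses three operations.

**Moves.** Let $C$ be $w$-precise, not final, and of active weight at most $w$. It has at most $w$ active nodes, and no edge leads from a frozen node to an active one. By Observation 7(a), some active node $x$ has no incoming edge.

Suppose first that $x$ carries a state $q$ that is universal for its symbol or belongs to $\mathrm{cert}(e(x))$. In the former case, replace the token by a blank one. In the latter case, remove the token and attach a matching certificate, identifying its root with $x$. The weight drops, and all new errors lie in $\approx_h$.

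Otherwise, since $C$ is not stopped, the definition of $\lambda$ provides a step for each non-blank token on $x$. We then delete $x$.

In both cases we obtain a $1$-reduct. If the weight is unchanged, then (S) holds for $x$ with an address of length exactly $1$, and for all other nodes with the empty address.

**Detaching.** For a $0$-precise $C$, define $C^\circ$ as follows. Keep the active nodes with their tokens and outgoing edges, and discard the frozen part. Redirect each edge $u\xrightarrow{i}v$ with $v$ frozen to a new node of its own, called a *port* for $v$. The port is pinned, unoccupied, and placed at $e(u).i$.

We call configurations of the form $C^\circ$ *detached*. In them, every error is a pair of equal elements or belongs to an edge into an occupied node.

**Gluing.** Let $B$ refine $C^\circ$. Suppose that the errors of $C$ and the shifts of $B$ lie in an equivalence $E\subseteq{\approx_0}$. Form $C[B]$ from $B$ and the frozen part of $C$ by identifying the $\pi$-image of each port for $v$ with $v$. Pin the images of the pinned nodes of $C$.

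Identified nodes have $E$-related values. A solution of $C[B]$ yields a solution of $C^\circ$ that agrees at the ports with a solution of the frozen part. So $C[B]$ refines $C$, and it is final if $B$ is.

In particular, let $B$ be an $s$-reduct of $C^\circ$, and let $C$ be $s$-precise with $s<h$. Taking $E=E_s(C)$ and using (E1), we see that $C[B]$ is an $(s+1)$-reduct of $C$.

*Proof of Lemma 14.* We use induction on $k$. For $k=0$, the configuration is already final. Let $k\ge1$, and write $a=a_k$ and $d=d_k$.

**Claim 1.** *Let $C$ be detached, $2d$-precise and of weight $k$. Then $C$ has a $d$-reduct $C'$ that is final or has the following properties.*

(i) *It has active weight $k$, and some active node $t$ reaches all active nodes. Each port of $C'^\circ$ has a value $e'(t).\delta$ with $|\delta|\le k$.*

(ii) *For each occupied $u$ in $C$, there is $|\gamma|\le d$ with $(e(u).\gamma,\,e'(t))\in E_d(C)$.*

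(iii) *We have $e'(t)=e(x).\gamma$ for a nonempty $\gamma$ and a node $x$ of $C$ without incoming edges.*

(iv) *The configuration $C'^\circ$ is $(h-d)$-precise.*

*Proof of Claim 1.* Write $E_s$ for $E_s(C)$. We may assume that $C$ is not final. Make a move, at a node $x$, to obtain $B_0$. Let $u_1,\dots,u_l$ be the occupied nodes of $B_0$, so $l\le k$.

We construct $B_1,\dots,B_l$, each a $c_{k-1}$-reduct of its predecessor. All of them are then $a$-reducts of $C$, and hence $2c_{k-1}$-precise by (E2).

If some $B_i$ is stopped, we are done. If some $B_i$ has active weight below $k$, the induction hypothesis yields a final $(a+c_{k-1})$-reduct of $C$, and we are done as well. Assume that neither happens. Then each $B_i$ has weight $k$, and all its occupied nodes are active.

*Finding a root.* Suppose that $B_{i-1}$ is given. Condition (S), for the passage from $B_0$ to $B_{i-1}$, assigns to $u_i$ an occupied node $t_i$ of $B_{i-1}$ and an address of length at most $(i-1)c_{k-1}$.

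Pin $t_i$ in addition to the existing pinned nodes. The active weight drops below $k$. Apply the induction hypothesis, and then remove the extra pin. Let $B_i$ be the result. Each active node of $B_i$ is reachable from the occupied node $\pi t_i$, by a path of length below $k$. Put $t=\pi t_l$.

Say that $m$ *sees $m'$ within $s$* if one gets from $m$ to $m'$ by following addresses of total length at most $s$, passing freely to $E_a$-equivalent elements along the way. By (E1), the concatenated address $\gamma$ then satisfies $(m.\gamma,m')\in E_{a+s}$. We apply this notion to nodes through their values.

The errors of all $B_i$, and all shifts above, lie in $E_a$. Therefore:

- each occupied node of $C$ sees some $u_i$ within $1$;
- $u_i$ sees $t_i$ within $a-1$;
- $t_i$ sees every occupied node of $B_i$ within $k$, including $t_{i+1}$ if $i<l$.

So every occupied node of $C$ sees $t$ within $a+k^2$. For $x$, the corresponding address $\gamma$ can be taken nonempty. Put $m=e(x).\gamma$.

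For each active node $v$ of $B_l$, let $\gamma_v$ be the address of a shortest path from $t$ to $v$. Obtain $C'$ from $B_l$ by changing the value of $v$ to $m.\gamma_v$. Old and new values are $E_{d-1}$-related, so they have equal labels, and the errors of $C'$ lie in $E_d$. Thus $C'$ is a $d$-reduct satisfying (i)–(iii).

*Recovering precision.* Let $K=K(m)$. Consider an error of $C$ at an edge into an occupied node $u$. Its two components have equal labels. By (ii), $\ell(m)$ occurs in the tree $e(u)$. By Observation 7(b), the error therefore lies in $\approx_N^K$. All other errors of $C$ are pairs of equal elements. Hence (E2) gives
$$E_d\subseteq{\approx^K_{h-d}}.$$

Now let $u\xrightarrow{i}v$ be an edge between active nodes of $C'$. We have $v\ne t$ by Observation 7(a). So the error of this edge is $(m.\gamma_ui,\ m.\gamma_v)$, where both addresses have length between $1$ and $k$. It lies in $\approx^K_{h-d}$, and hence in $\approx_{h-d}$ by Observation 7(c). This proves (iv). ◇

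**Claim 2.** *Let $C$ be detached, $(h-d)$-precise and of weight $k$, with a node (the root) that reaches all nodes. Then $C$ has a final refinement with shifts in $\approx_{h-2d}$ and errors in $\approx_{h-2d-1}$.*

*Proof of Claim 2.* We use induction on the rank of the root's value. As $h-d\ge2d$, Claim 1 gives a $d$-reduct $C'$. Its errors and shifts lie in $\approx_{h-2d}$ by (E2). If it is final, we are done.

Otherwise, the node $x$ in (iii) must be the root, so $e'(t)$ has smaller rank. By (i) and (iv), the induction hypothesis applies to $C'^\circ$ and gives a final refinement $B$. Glue with $E={\approx_{h-2d}}$.

The shifts from $C$ to $C'[B]$ lie in $\approx_{h-2d}$ by transitivity. Each edge of $C'[B]$ comes from an edge whose error lies in $\approx_{h-2d-1}$. The values of its endpoints have changed only within $\approx_{h-2d}$. So its error still lies in $\approx_{h-2d-1}$. ◇

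To finish, let $C$ be $2c_k$-precise. We may assume that its active weight is exactly $k$. By gluing, it suffices to find a final $(2d+1)$-reduct of $C^\circ$. Write $E_s$ for $E_s(C^\circ)$.

Apply Claim 1 to $C^\circ$, and assume that the result $C'$ is not final. Apply Claim 2 to $C'^\circ$ to obtain $B$, and glue with $E=E_{2d}$. Then $C'[B]$ is a final refinement of $C^\circ$ with errors and shifts in $E_{2d+1}$.

It remains to check (S). Suppose that $C'[B]$ has weight $k$ and is not stopped. Then $B$ has a token but no active node. Since unpinned nodes are occupied, some occupied node $v$ of $B$ is pinned or has an incoming edge from a pinned node.

Pinned nodes of $B$ are images of ports. So, by (i), the value of $v$ in $C'[B]$ is $E_{2d+1}$-related to some $e'(t).\delta$ with $|\delta|\le k+1$. By (ii) and (E1), $v$ witnesses (S) for every occupied node of $C^\circ$, with an address of length at most $d+k+1\le2d+1$. ∎

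### 4.7 Correspondence between Labels and Paths

Let $q,q'$ be states of the same level. A *$(q,q')$-link* is a token-free diagram whose only nodes are two closed nodes $x$ and $y$, possibly equal, such that every solution $\theta$ with $\theta(y)\in[\![q']\!]$ has $\theta(x)\in[\![q]\!]$.

**Lemma 15.** *If $e$ is an $H$-precise placement of a $(q,q')$-link and $q'\in\lambda(e(y))$, then $q\in\lambda(e(x))$.*

*Proof.* We use induction on the rank of $m=e(y)$. Let $f,g$ be the symbols of $x,y$. By Observation 7(a), the link has no directed cycle. This leaves four cases.

*Case 1: $x=y$.* On terms with symbol $f$, we have $[\![q']\!]\subseteq[\![q]\!]$. So, for this symbol, certificates, steps and universality transfer from $q'$ to $q$, and steps transfer from $\neg q$ to $\neg q'$. In particular, $\neg q\in\lambda(m)$ implies $\neg q'\in\lambda(m)$. Each of the three reasons for $q'\in\lambda(m)$ thus gives $q\in\lambda(m)$.

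*Case 2: there are edges from $x$ to $y$,* with index set $I$. Then $(q,f,I,g,q')$ is a step that applies at $e(x)$.

*Case 3: $x\ne y$ and there are no edges.* Apply Lemma 8 to the single node $y$ with a token $q'$. It shows that $[\![q']\!]$ contains a term with symbol $g$. Hence $q$ is universal for $f$.

*Case 4: there are edges from $y$ to $x$,* with index set $I$. We distinguish the three reasons for $q'\in\lambda(m)$.

Suppose that $\neg q'\notin\lambda(m)$. The tuple $(\neg q',g,I,f,\neg q)$ is a step, and it does not apply at $m$. So $\neg q\notin\lambda(e(x))$, which gives $q\in\lambda(e(x))$.

Suppose that $q'$ is universal for $g$. Deleting $y$ leaves the single node $x$ with an $(H-1)$-precise placement, and hence without edges. By Lemma 12, each term with symbol $f$ extends to a solution of the link. So $q$ is universal for $f$.

Finally, suppose that a step for $q'$, with last component $q''$, applies at $m$. Put a token $q'$ on $y$ and delete $y$ using this step. There remain $x$ and a new node $y'$, possibly identified. Remove the token from $y'$. By Lemma 12, the result is a $(q,q'')$-link.

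Each node of this link merges some nodes of $\Delta_X$. These are pairwise $\approx_H$-related and have smaller rank than $m$. It suffices to choose values among them that give an $H$-precise placement, since the induction hypothesis then applies.

Every such choice is $(H-1)$-precise. So all edges, if there are any, lead from one node $u$ to the other node $v$. Fix one edge. It stems from $m_1.i\approx_H m_1'$ in $\Delta_X$. Place $u$ at $m_1$ and $v$ at $m_1'$.

Any other edge stems from some $m_2.i'\approx_H m_2'$, where $m_2\approx_H m_1$ and $m_2'\approx_H m_1'$. By Observation 7(b),
$$m_1.i'\ \approx_H^{K(m_1)}\ m_2.i'\ \approx_H\ m_1'\ \approx_H\ m_1.i .$$
Observation 7(c) now gives $m_1.i'\approx_H m_1.i\approx_H m_1'$, as required. ∎

*Proof of Lemma 9.* We use induction on the level $j$ of $q$.

Suppose that a transition from $q$ to $q'$ can be taken from $m$ to $m'$ in $\mathcal M$. By Lemma 10, applied to the binary atom traversed, $\Delta_{\{m,m'\}}$ is a $(q,q')$-link. By Lemma 15, membership in $\lambda$ thus propagates backwards along runs. It therefore suffices to treat an accepting state $q$ with $\mathcal M\models G_j(m)$.

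We show that $\neg q\notin\lambda(m)$, which implies $q\in\lambda(m)$. Assume the contrary. Take the diagram of Corollary 11 for a match of $G_j(m)$, and add a token $\neg q$ on $m$. This is an $H$-precise configuration of weight at most $w_j$ without pinned nodes. It has no solution, because $G_j$ implies $F_q$.

By Lemma 14, it has a final $c_w$-reduct $C_1$. This has no solution either, so it is not empty. Having no pinned nodes, it must be stopped. Thus its only negative token $\neg q'$ sits on a node $z$ whose value $m_1$ satisfies $q'\notin\mathrm{cert}(m_1)$.

Replace this token by a blank one, pin $z$, and apply Lemma 14 again. The resulting configuration $C_2$ is $(h_{j-1}-2c_w)$-precise and has no negative token. So all its nodes are reachable from $\pi z$. They are all occupied and closed, and $\pi z$ has no incoming edge by Observation 7(a).

Every solution of $C_2$ maps $\pi z$ into $[\![q']\!]$, since otherwise it would yield a solution of $C_1$. Hence $C_2$ is a $q'$-certificate.

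Let $m_2$ be the value of its root. Place each node $v$ at $m_2.\gamma_v$, where $\gamma_v$ is the address of a shortest path from the root. By (2), this placement has precision $h_{j-1}-2c_w-w\ge h_j$. So $q'\in\mathrm{cert}(m_2)$. But $(m_1,m_2)$ is a shift, so $\ell(m_1)=\ell(m_2)$, a contradiction. ∎

This completes the proof of Theorem 4.

## 5 Undecidability and Branching

A bridged query branches a bounded number of times. One might hope that acyclicity alone suffices. An *RPQ with edge tests* is a two-way RPQ that may also use letters $[E]$. Such a letter stays at the current element and requires it to have an outgoing $E$-edge. These queries are still possibly infinite unions of acyclic CQs.

**Theorem 16.** *For some fixed database and sticky ruleset, entailment of Boolean RPQs with edge tests is undecidable. This ruleset is not finitely controllable for these queries.*

*Proof.* Consider the grid $\mathbb N^2$ with edges $\mathit{IncX},\mathit{DecX},\mathit{IncY},\mathit{DecY}$ for the four unit moves, and with loops $\mathit{XZero},\mathit{YZero}$ where the respective coordinate is zero. It is undecidable whether a given regular language over these six letters contains the label of a walk from the origin. This is shown in [9, Section 3] by simulating two-counter machines [8].

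Take the database $\{S(0,1),\mathit{Zero}(0)\}$ and the following rules, where $\bar x,\bar y$ are quadruples and $1\le i,j\le4$:
$$\begin{aligned}
S(x,x')&\to\exists x''\,S(x',x''), & S(x_1,x_2)\wedge S(x_3,x_4)&\to\exists z\,G(z,\bar x),\\
G(z,\bar x)\wedge G(z',\bar y)&\to\exists u\,P(u,z,z',\bar x,\bar y), & G(z,\bar x)\wedge\mathit{Zero}(x_i)&\to Z_i(z,x_i),\\
P(u,z,z',\bar x,\bar y)&\to L(u,z), & P(u,z,z',\bar x,\bar y)&\to R(u,z'),\\
P(u,z,z',\bar x,\bar y)[y_j:=x_i]&\to E_{ij}(u,x_i).
\end{aligned}$$
Marking the second positions of the $Z_i$ and the $E_{ij}$ shows that the ruleset is sticky.

In the chase, the witnesses for $G$ correspond bijectively to grid points, and those for $P$ to pairs of grid points. Hence $\mathit{IncX}$ is defined by $L^-[E_{21}][E_{33}]R$, and $\mathit{IncY}$ by $L^-[E_{11}][E_{43}]R$. Exchanging $L$ and $R$ gives the decrements. The loops are defined by $[Z_1]$ and $[Z_3]$.

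Substituting these expressions and prefixing $[Z_1][Z_3]$ reduces the grid problem to entailment. Finite controllability would make entailment decidable, as in Corollary 5. ∎

## 6 Conclusion

Under sticky rules, finite models suffice for two-way RPQs and, more generally, for all bridged queries. No further C2RPQ shape has this property, and unbounded branching leads to undecidability.

We leave the following questions open.

- Is *finite* entailment under sticky rules decidable for C2RPQs that are not bridged?
- How large must a countermodel be in terms of the ruleset and the query? We have not tried to optimize the degree of our polynomial.
- Which other classes of rules admit an analogue of Lemma 10, the only place where the model construction relies on stickiness?

## References

[1] J.-F. Baget, M. Bienvenu, M.-L. Mugnier, M. Thomazo. Answering path queries under linear and guarded existential rules. arXiv:2607.22636, 2026.

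[2] V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2), 2014.

[3] A. Calì, G. Gottlob, A. Pieris. Advanced processing for ontological queries. *PVLDB* 3(1), 2010.

[4] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70(1), 1986.

[5] D. Figueira, S. Figueira, E. Pin Baque. Finite controllability for ontology-mediated query answering of CRPQ. *KR* 2020.

[6] T. Gogacz, J. Marcinkowski. On the BDD/FC conjecture. *PODS* 2013.

[7] T. Gogacz, J. Marcinkowski. Converging to the chase – a tool for finite controllability. *Journal of Computer and System Sciences* 83(1), 2017.

[8] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[9] P. Ostropolski-Nalewaja, S. Rudolph. The sticky path to expressive querying: decidability of navigational queries under existential rules. *KR* 2024; arXiv:2407.14384.

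[10] P. Ostropolski-Nalewaja, M. Thomazo. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461, 2026.

[11] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences* 77(3), 2011.
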